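\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Mod}{mod}

\title{Diffusion on a Hidden Simplex in the Hollywood Model}
\author{Claude}
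\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Hollywood model builds a network by grouping the customers of a Generalized Chinese Restaurant Process into the casts of $n$ movies. It has no built-in geometry or communities. We show that both appear when repeated interactions are recorded only once. Assume that the discount $\alpha$ lies in $(0,1)$ and that cast sizes are bounded. The distinct casts of size $r\geq2$ have a giant component of bounded diameter, on which we run the walk that recasts one role at a time. On the time scale $(\log n)^2$, its low eigenvalues, its heat kernel (in mean square) and its total variation mixing profile converge almost surely to those of reflected Brownian motion in a regular simplex of dimension $r-1$. For simple random walk on the giant component of the collaboration graph, the limiting space is an interval. The modularity of this graph is $1-(1+o(1))\sqrt{8\eta/\log n}$ for an explicit $\eta=\eta(\alpha)$, whereas that of the underlying multigraph tends to zero.
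\end{abstract}

\maketitle

\section{Introduction}

Network data often arrive as a list of interactions, such as the casts of movies or the authors of papers. In this paper we study the \emph{Hollywood model} for such data, due to Crane and Dempsey \cite{CD}. It is driven by Pitman's Generalized Chinese Restaurant Process (GCRP) \cite{Pit95,Pit06}: customers are roles, consecutive roles form movies, and tables are actors. Pereira, Oliveira and Ribeiro \cite{POR} proved that, in a polynomial range of $k$, the number of tables of size $k$ concentrates around a random multiple of $n^\alpha\Gamma(k-\alpha)/k!$. They closed by proposing to carry the study of table sizes over to the Hollywood model.

Our goal is to find the global shape that this power law forces on the network. At first sight there is nothing to find. Given the frequencies of the tables, all roles are filled independently from one distribution, so no actor has a preference for any other. However, a data set usually records who has worked together, and not how often. We show that this loss of multiplicities creates a Euclidean geometry.

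Let the GCRP have parameters $\alpha\in(0,1)$ and $\theta>-\alpha$, and let cast sizes be bounded. Consider the distinct casts of size $r\geq2$ in the first $n$ movies, and the walk that moves among them by recasting one role at a time. Our main result, Theorem \ref{thm:main}, says that on the giant component this walk behaves like reflected Brownian motion in a regular simplex of dimension $r-1$. For instance, the eigenvalues $\gamma_k$ of its Laplacian almost surely satisfy
\[
(\log n)^2\,\gamma_k\to\frac{\sigma^2}{r}\,\Lambda_k\quad\text{for each fixed $k$},\qquad \sigma^2:=\sum_{j\geq0}\frac1{(j-\alpha)^2},
\]
where the $\Lambda_k$ are the Neumann eigenvalues of the simplex. The walk needs order $(\log n)^2$ steps to mix and has no cutoff, although the diameter is bounded. The limits do not depend on $\theta$ or on the random constant that governs the table counts.

The usual collaboration graph, in which two actors are adjacent if they share a movie, behaves like an interval (Theorem \ref{thm:graph}). It can therefore be cut into many pieces at little cost. Its modularity tends to the largest possible value $1$, at a rate that we determine exactly (Theorem \ref{thm:mod}). So a model without communities gives an almost perfect score in the most common test for them.

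The only probabilistic input of the proofs is a concentration estimate for the number of ways to complete a partial cast. The rest is a deterministic homogenization argument. Its delicate part is a Poincar\'e inequality of the right order that remains valid at the largest tables, where there is no law of large numbers, and at the rarest casts.

The paper is organized as follows. Section \ref{sec:model} introduces the model. Section \ref{sec:results} states the theorems, compares them with earlier work and outlines the proofs. Section \ref{sec:conc} recalls the inequalities we need. Section \ref{sec:count} counts casts. Sections \ref{sec:poincare} and \ref{sec:energy} estimate the energy of functions on the network. The theorems are proven in Sections \ref{sec:proofmain} and \ref{sec:proofmod}, and Section \ref{sec:final} has some final remarks. Elementary estimates on the frequencies are left to the appendix.

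\medskip
\noindent{\bf Notation:} We set $\N=\{1,2,\dots\}$ and $[r]=\{1,\dots,r\}$. For a function $f$ and a finite set $W$, $f_W$ is the average of $f$ over $W$. The integral of $f$ against a measure $\mu$ is $\mu(f)$. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ involve constants that may depend on the parameters and on the frequencies of the tables, but not on $n$. Limits are taken as $n\to\infty$.

\section{The model}\label{sec:model}

\subsection{Definitions}
In the GCRP with parameters $(\alpha,\theta)$, the first customer opens a table. When $m$ customers occupy $V_m$ tables, the next one joins a given table of size $k$ with probability $(k-\alpha)/(m+\theta)$, and opens a new table with probability $(\theta+\alpha V_m)/(m+\theta)$.

Let $\nu$ be a probability distribution on $\N$. Cut the sequence of customers into consecutive groups, called \emph{movies}, whose sizes are i.i.d.\ with law $\nu$ and independent of the seating. The tables are called \emph{actors}. The \emph{cast} of a movie is the ordered list of the tables of its customers, and it may contain repetitions. We study two objects built from the first $n$ movies.

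\begin{itemize}
\item {\bf The set of casts.} Fix $r\geq2$ with $\nu(r)>0$, and let $S_n$ be the set of distinct casts of size $r$. Two casts are neighbours if they differ in one role. The \emph{recasting walk} picks $a\in[r]$ uniformly, and moves to a uniform element of $S_n$ that agrees with the current cast outside role $a$. We call $\cC_n$ the largest connected component of $S_n$, and $T$ the transition matrix of the walk on $\cC_n$. It is reversible for the uniform measure $\mu_n$ on $\cC_n$.
\item {\bf The collaboration graph.} Assume $\nu(1)<1$. In the simple graph $G_n$, two distinct actors are adjacent if they appear in a common movie. We call $\widehat\cC_n$ the component with the most edges, and $\widehat T$ the transition matrix of simple random walk on it. The stationary measure $\widehat\mu_n$ is proportional to the degree.
\end{itemize}

\subsection{Choice of parameters}
Throughout the paper,
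\begin{equation}\label{eq:standing}
0<\alpha<1,\qquad\theta>-\alpha,\qquad\nu\text{ has finite support}.
\end{equation}
This is the regime with polynomially many tables considered in \cite{POR}.

\subsection{Some background}
The tables have limiting frequencies $P_1\geq P_2\geq\dots>0$, which add up to one and follow the Poisson--Dirichlet law $\mathrm{PD}(\alpha,\theta)$. We label the actors by $\N$ in this order. Conditionally on $P=(P_i)$, the actors in the successive roles are i.i.d.\ with law $P$ \cite[Chapters 2 and 3]{Pit06}. Almost surely there are $V>0$ and $\beta\in(\alpha/2,\alpha)$ such that
\begin{equation}\label{eq:H}
|\{i:P_i\geq e^{-x}\}|=Ve^{\alpha x}+O(e^{\beta x})\quad\text{as }x\to\infty
\end{equation}
(Lemma \ref{lem:PD}). The constant $V^o:=V\,\Gamma(1-\alpha)$ is the limit of $V_m/m^\alpha$.

We condition on $P$ and use nothing about it except \eqref{eq:H}. All our theorems therefore also hold for any deterministic frequencies that satisfy \eqref{eq:H}, such as Zipf's law $P_i\propto i^{-1/\alpha}$.

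\section{Results}\label{sec:results}

The constants in our theorems come from the probability measure
\[
\rho(\mathrm d\xi):=\frac{\alpha}{\Gamma(1-\alpha)}\,\bigl(1-e^{-e^{\xi}}\bigr)\,e^{-\alpha\xi}\dd\xi\quad\text{on }\R.
\]
It has exponential tails, and its variance is $\sigma^2=\sum_{j\geq0}(j-\alpha)^{-2}$ (Lemma \ref{lem:rho}). We write $\bar\xi$ for its mean, $\xi_*$ for its median, and $\eta:=\int|\xi-\xi_*|\,\rho(\mathrm d\xi)$.

Let $\Delta:=\{z\in[0,\infty)^r:\sum_az_a=1\}$, with the Euclidean metric and the uniform probability measure $\mu$. Let $0=\Lambda_0<\Lambda_1\leq\dots$ be the eigenvalues of $-\nabla^2$ on $\Delta$ with Neumann boundary conditions. Let $q_s(z,z')$ be the transition density, relative to $\mu$, of the reflected Brownian motion with generator $(\sigma^2/r)\nabla^2$. Since $\Delta$ is a bounded Lipschitz domain, this density is continuous on $(0,\infty)\times\Delta\times\Delta$ \cite{BH}. The \emph{position} of a cast $c=(c_1,\dots,c_r)$ is
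\begin{equation}\label{eq:tau}
\tau(c):=\frac{(x_{c_1},\dots,x_{c_r})}{x_{c_1}+\dots+x_{c_r}}\in\Delta,\qquad\text{where }x_i:=\log(1/P_i).
\end{equation}

\begin{theorem}[Main; proven in Section \ref{sec:proofmain}]\label{thm:main}
Assume \eqref{eq:standing}, and let $r\geq2$ satisfy $\nu(r)>0$. Almost surely, $|\cC_n|/|S_n|\to1$, the diameter of $\cC_n$ is bounded, the law of $\tau$ under $\mu_n$ converges to $\mu$, and the following statements hold.
\begin{enumerate}
\item The eigenvalues $0=\gamma_0<\gamma_1\leq\dots$ of $I-T$ satisfy $(\log n)^2\gamma_k\to\sigma^2\Lambda_k/r$ for each fixed $k$.
\item If $t_n/(\log n)^2\to s\in(0,\infty)$, then
\[
\sum_{c,c'\in\cC_n}\mu_n(c)\mu_n(c')\left(\frac{T^{t_n}(c,c')}{\mu_n(c')}-q_s(\tau(c),\tau(c'))\right)^2\to0 .
\]
\item For the same $t_n$,
\[
\max_{c\in\cC_n}\|T^{t_n}(c,\cdot)-\mu_n\|_{\rm TV}\to D(s):=\max_{z\in\Delta}\frac12\,\mu\bigl(|q_s(z,\cdot)-1|\bigr).
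\]
\end{enumerate}
\end{theorem}

We have $0<D(s)<1$ for all $s>0$, and $D(s)\to0$ as $s\to\infty$. Thus the mixing time has order $(\log n)^2$ and there is no cutoff.

For the collaboration graph, the position of actor $i$ is $\zeta(i):=\min\{1,\log(1/P_i)/\log n\}$. Reflected Brownian motion in $[0,1]$ with variance $\sigma^2$ has transition density
\[
\widehat q_s(z,z'):=1+2\sum_{k\geq1}e^{-\sigma^2\pi^2k^2s/2}\cos(\pi kz)\cos(\pi kz').
\]

\begin{theorem}[Proven in Section \ref{sec:proofmain}]\label{thm:graph}
Assume \eqref{eq:standing} and $\nu(1)<1$. Almost surely, $\widehat\cC_n$ has bounded diameter and contains a fraction $1-o(1)$ of the edges of $G_n$, and the following statements hold.
\begin{enumerate}
\item Let $\lambda_0,\lambda_1,\dots$ be the eigenvalues of $\widehat T$ in decreasing order of modulus, with eigenfunctions $f_k$ of unit norm in $L^2(\widehat\mu_n)$. For each fixed $k\geq1$ and suitable signs,
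\[
\lambda_k=(-1)^k\left(1-(1+o(1))\frac{\sigma^2\pi^2k^2}{2(\log n)^2}\right),\qquad
\bigl\|f_k\mp\sqrt2\cos(\pi k\zeta)\bigr\|_{L^2(\widehat\mu_n)}\to0 .
\]
\item Let $t_n/(\log n)^2\to s\in(0,\infty)$. If the $t_n$ are even, then
\[
\frac{\widehat T^{t_n}(i,j)}{\widehat\mu_n(j)}-\widehat q_s(\zeta(i),\zeta(j))
\]
tends to zero in $L^2(\widehat\mu_n\otimes\widehat\mu_n)$. If they are odd, the same holds with $1-\zeta(j)$ in place of $\zeta(j)$.
\item Whenever $t_n/(\log n)^2\to s\in(0,\infty)$,
\[
\max_{i\in\widehat\cC_n}\|\widehat T^{t_n}(i,\cdot)-\widehat\mu_n\|_{\rm TV}\to\int_0^1\Bigl|\sum_{k\geq1}e^{-\sigma^2\pi^2k^2s/2}\cos(\pi kz)\Bigr|\dd z .
\]
\end{enumerate}
\end{theorem}

For a set $A$ of vertices of a graph $G$, let $\vol(A)$ be the sum of their degrees. For a partition $\cA$ of the vertices, let $\partial\cA$ be the set of directed edges that join different parts. The \emph{modularity} \cite{NG} of $G$ is
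\[
\Mod(G):=1-\min_{\cA}\left\{\frac{|\partial\cA|}{\vol(G)}+\sum_{A\in\cA}\frac{\vol(A)^2}{\vol(G)^2}\right\}.
\]

\begin{theorem}[Proven in Section \ref{sec:proofmod}]\label{thm:mod}
Assume \eqref{eq:standing} and $\nu(1)<1$. Almost surely,
\[
1-\Mod(G_n)\sim\sqrt{\frac{8\eta}{\log n}} .
\]
\end{theorem}

These phenomena come from forgetting multiplicities. Consider the multigraph with one edge for each pair of roles in a common movie, loops and repetitions included. By the law of large numbers, the empirical law of its directed edges converges in total variation to $P\otimes P$. Hence its modularity tends to zero, and the walk started from any fixed actor is close to equilibrium after one step.

\subsection{Related work}
Crane and Dempsey \cite{CD} established sparsity and a power law for the Hollywood model, and warned that discarding multiplicities may alter its behaviour. Janson \cite{Jan} studied the simple graphs of edge exchangeable models. He counted vertices and edges, and found examples with a power-law degree distribution and with a non-integrable graphon limit. As far as we know, the random walk, its spectrum and the modularity have not been determined for the Hollywood model.

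A relative of $G_n$ is the graph with independent edges and infinite-mean weights of Garuccio, Lalli and Garlaschelli \cite{GLG}. Its degrees, clustering and distances are studied in \cite{AGHL,CvG,AAHM}; see also \cite{EHHZ} for distances in the configuration model with infinite mean. The closest precedent for Theorem \ref{thm:graph}(1) is due to Catanzaro, Hazra and Garlaschelli \cite{CHG}. They analyze an integral equation for the expected adjacency matrix of that graph and compare it with simulations. They find eigenvalues of alternating sign, expressed through the Gamma function, and eigenvectors that oscillate in the logarithm of the weight. Our theorems concern a different operator, the transition matrix of the realized network, and they cover every dimension.

On the giant component of a sparse Erd\H{o}s--R\'enyi graph, the worst-case mixing time is also of order $(\log n)^2$ \cite{FR,BKW}. There the cause is a few long paths, and from a typical vertex the walk mixes in order $\log n$ steps, with cutoff \cite{BLPS}. By Theorem \ref{thm:main}(2), our walks are slow from typical starting points too. The modularity of an Erd\H{o}s--R\'enyi graph tends to zero when the average degree diverges \cite{MS}, as it does in $G_n$. Modularity tending to one is known for hyperbolic random graphs \cite{CFS}, where the geometry is part of the definition.

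\subsection{Proof outline}
A cast $c$ is expected to occur about $e^{\xi}$ times, where $\xi\approx\log n-\sum_ax_{c_a}$. We call $\xi$ the \emph{slack}. There are about $e^{\alpha x}$ actors with $x_i\leq x$. So most distinct casts have bounded slack, and they are spread evenly near the simplex $\sum_ax_{c_a}=\log n$. Recasting role $a$ amounts to drawing a new slack from $\rho$, which changes $x_{c_a}$ by a bounded amount. The walk thus takes steps of order one in a simplex of side $\log n$.

Section \ref{sec:count} makes this picture precise. Section \ref{sec:poincare} shows that a function of small energy is nearly a function of the position. The proof uses only one role in which the cast has many completions, and this is why it works up to the boundary of the simplex. Section \ref{sec:energy} identifies the limiting energy.

Several tools are borrowed. The test functions use a corrector, as in homogenization \cite{KV}. The passage from energies to eigenvalues follows the scheme of Kuwae and Shioya \cite{KS}, applied to geometric graphs in \cite{GTS}. The passage to mixing uses a Nash inequality, as in Diaconis and Saloff-Coste \cite{DSC}. The lower bound on $1-\Mod(G_n)$ bounds cuts by flows.

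\section{Concentration inequalities}\label{sec:conc}

\begin{theorem}[Self-bounding functions {\cite[Theorem 6.12]{BLM}}]\label{thm:BLM}
Let $Z\geq0$ be a function of independent variables $Y_1,\dots,Y_n$. Suppose there are variables $Z_m$, with $Z_m$ a function of $(Y_j)_{j\neq m}$, such that $0\leq Z-Z_m\leq1$ and $\sum_m(Z-Z_m)\leq Z$. Then for $t>0$,
\[
\Pp(|Z-\E Z|\geq t)\leq2\exp\left(-\frac{t^2}{2\E Z+2t/3}\right).
\]
\end{theorem}

\begin{lemma}\label{lem:cover}
Let $Y_1,\dots,Y_n$ be independent random subsets of $\N^r$ with at most $R$ elements each. Let $Z$ be the number of points of a fixed set that belong to $\bigcup_mY_m$. Then
\[
\Pp(|Z-\E Z|\geq t)\leq2\exp\left(-\frac{t^2}{2R(\E Z+t)}\right).
\]
\end{lemma}
\begin{proof}
Let $Z_m$ be the same count with $Y_m$ omitted. Then $Z-Z_m$ counts the points covered by $Y_m$ only, so Theorem \ref{thm:BLM} applies to $Z/R$.
\end{proof}

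We also use two standard variance bounds. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} says that, on a finite product set $U=U^1\times\dots\times U^d$,
\begin{equation}\label{eq:ES}
\sum_{u\in U}(g(u)-g_U)^2\leq\frac12\sum_{b=1}^d\frac1{|U^b|}\sum_{u,u'}(g(u)-g(u'))^2,
\end{equation}
where $u,u'\in U$ agree outside coordinate $b$. On a cube $B\subset\mathbb Z^d$ of side $\ell$, with nearest-neighbour adjacency,
\begin{equation}\label{eq:grid}
\sum_{\bk\in B}(g(\bk)-g_B)^2\leq\ell^2\sum_{\bk\sim\bk'}(g(\bk)-g(\bk'))^2 .
\end{equation}

\section{Estimates on the number of casts}\label{sec:count}

\subsection{A common setting}
We treat the two networks together. In both, movie $m$ contributes a set $Y_m\subset\N^r$ and $S_n=Y_1\cup\dots\cup Y_n$. The $Y_m$ are i.i.d.\ and have at most $R=R(\nu)$ elements.

\begin{itemize}
\item {\bf Case A.} The set $Y_m$ consists of the cast of movie $m$ if it has size $r$, and is empty otherwise. We put $\kappa:=\nu(r)$ and $e^{-x_i}:=P_i$.
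\item {\bf Case B.} Here $r=2$ and $Y_m$ consists of the ordered pairs of distinct actors of movie $m$, so that $S_n$ is the set of directed edges of $G_n$. We put
\[
\kappa:=\sum_kk(k-1)\nu(k),\qquad e^{-x_i}:=\frac1\kappa\sum_k\nu(k)\,k\,\bigl(1-(1-P_i)^{k-1}\bigr).
\]
We define $\cC_n$, $\mu_n$, $T$ and $\tau$ as before, using this $S_n$ and these $x_i$.
\end{itemize}

Set $d:=r-1$, $L:=\log(\kappa n)$ and $p_c:=\Pp(c\in Y_1)$. The \emph{slack} of $c\in\N^r$ is
\[
\xi(c):=L-\sum_{a}x_{c_a}.
\]
In Case B the diagonal points have $p_c=0$. By Lemma \ref{lem:weights}, all other points, in either case, satisfy
\begin{equation}\label{eq:pc}
np_c\asymp e^{\xi(c)},\qquad np_c=e^{\xi(c)}\bigl(1+O(e^{-x_{c_a}})\bigr)\quad\text{for each }a\in[r].
\end{equation}
By the same lemma, $\cN(x):=|\{i:x_i\leq x\}|$ satisfies
\begin{equation}\label{eq:N}
|\cN(x)-Ve^{\alpha x}|\leq Ce^{\beta x}\quad\text{for all }x\in\R .
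\end{equation}

A \emph{line} in direction $a$ is a subset of $\N^r$ obtained by fixing all coordinates but the $a$th. Its \emph{height} is $y:=L-\sum_{b\neq a}x_{c_b}$, so that $\xi(c)=y-x_{c_a}$ along it. Its intersection with $S_n$ is a \emph{fibre}. Lines and fibres are \emph{high} if $y\geq\sqrt L$. Fix
\[
\eps:=\frac{\alpha(1-\alpha)}{10r}.
\]
A point is \emph{regular} if some line through it has height at least $2\eps L$, and \emph{exceptional} otherwise.

Let $z^a(c)$ be the vector with entries $x_{c_b}/L$ for $b\neq a$, and with entry $y/L$ in position $a$, where $y$ is the height of the line through $c$ in direction $a$. It is constant on that line, its entries add up to one, and
\begin{equation}\label{eq:za}
|z^a(c)-\tau(c)|\leq2|\xi(c)|/L .
\end{equation}

\subsection{Concentration along lines}

\begin{proposition}\label{prop:good}
There is a constant $K$ such that, almost surely, the following hold for all large $n$.
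\begin{enumerate}
\item Every $c\in S_n$ has $|\xi(c)|\leq KL$. Every $c$ with $\xi(c)\geq\sqrt L$ and $p_c>0$ belongs to $S_n$.
\item For every high fibre $F$, of height $y$, and every $t\in\R$,
\[
\bigl|\,|\{c\in F:\xi(c)\geq t\}|-V^oe^{\alpha y}\rho([t,\infty))\,\bigr|\leq Ce^{\beta y}.
\]
\item The set $S_n$ has at most $n^{\alpha-\eps}$ exceptional points, and every connected set of them has at most $K$ elements.
\end{enumerate}
\end{proposition}

\begin{proof}
By Borel--Cantelli, it suffices to show that each statement fails with probability $O(n^{-2})$.

\smallskip\noindent\emph{(1)} Always $\xi\leq L$. By \eqref{eq:pc} and Lemma \ref{lem:sums}(4), the sum of $np_c$ over $\xi(c)<-KL$ is $O(n^{-2})$ if $K$ is large. There are polynomially many points with $\xi\geq\sqrt L$. Each one with $p_c>0$ is missing with probability at most $\exp(-e^{\sqrt L}/C)$.

\smallskip\noindent\emph{(2)} Let $Z$ be the count in question, for a line in direction $a$. The line has $O(e^{\alpha y/2})$ points with $x_{c_a}\leq y/2$. At the other points, except possibly one on the diagonal, \eqref{eq:pc} gives $-n\log(1-p_c)=e^{\xi}(1+O(e^{-y/2}))$. Hence
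\[
\Pp(c\in S_n)=(1-e^{-e^{\xi}})(1+O(e^{-y/2})).
\]
Let $G(v):=(1-e^{-e^v})\one\{v\geq t\}$, an increasing function. For $0<\gamma<1$,
\[
\int e^{-\gamma v}\dd G(v)=\gamma\int_t^\infty(1-e^{-e^v})e^{-\gamma v}\dd v\leq\Gamma(1-\gamma).
\]
Using this with $\gamma=\alpha$ and $\gamma=\beta$, we get from \eqref{eq:N} that
\[
\sum_iG(y-x_i)=\int\cN(y-v)\dd G(v)=V^oe^{\alpha y}\rho([t,\infty))+O(e^{\beta y}).
\]
Since $\beta>\alpha/2$, the mean $\E Z$ has the same expansion. By Lemma \ref{lem:cover}, $|Z-\E Z|\geq e^{\beta y}$ has probability at most $2\exp(-e^{(2\beta-\alpha)\sqrt L}/C)$. We take a union bound over the high lines and the sets $\{\xi\geq t\}$ with $t\geq-KL$, of which there are polynomially many. Smaller $t$ are covered by (1), since $e^{\alpha L}\rho((-\infty,-KL))=O(1)$ for large $K$.

\smallskip\noindent\emph{(3)} Note that $(1-\alpha)/d\geq10\eps$ and $2r\eps\leq1/5$. Adding the $r$ conditions that define an exceptional point gives $\sum_ax_{c_a}>(r/d)(1-2\eps)L$. By Lemma \ref{lem:sums}(4), the expected number of exceptional points in $S_n$ is at most
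\[
CL^d\,n^{\alpha-(1-\alpha)(1-2r\eps)/d}\leq Cn^{\alpha-2\eps}.
\]
As $\eps<\alpha$, Lemma \ref{lem:cover} gives the first claim.

For the second, we show that on every line
\begin{equation}\label{eq:subcritical}
\sum_{c\text{ exceptional}}np_c\leq Cn^{-\eps}.
\end{equation}
We may assume that the line has direction $a$ and height $y<2\eps L$. One of its fixed coordinates, say $b$, then has $x_{c_b}\geq(1-2\eps)L/d$. The line through $c$ in direction $b$ has height $y+x_{c_b}-x_{c_a}$. So $c$ can be exceptional only if $x_{c_a}>y+x_{c_b}-2\eps L$. By Lemma \ref{lem:sums}(3), the sum in \eqref{eq:subcritical} is at most
\[
Ce^{y-(1-\alpha)(y+x_{c_b}-2\eps L)}\leq Ce^{2\eps L-(1-\alpha)(1-2\eps)L/d}\leq Cn^{-\eps}.
\]

Suppose $S_n$ contains a connected set of more than $kR$ exceptional points. We can then choose, one at a time, distinct movies $m_1,\dots,m_k$ with the following property: for $j\geq2$, the set $Y_{m_j}$ has an exceptional point on a line that meets $Y_{m_1}\cup\dots\cup Y_{m_{j-1}}$. By independence and \eqref{eq:subcritical}, the expected number of such sequences is at most $n(CkRr\,n^{-\eps})^{k-1}$. This is $O(n^{-2})$ for a large fixed $k$.
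\end{proof}

From now on we fix a realization for which Proposition \ref{prop:good} holds, and take $n$ large. Everything that follows is deterministic.

Integrating (2) by parts, we see that on every high fibre
\begin{equation}\label{eq:BV}
\sum_{c\in F}g(\xi(c))=V^oe^{\alpha y}\rho(g)+O(e^{\beta y}\|g\|_{\rm BV}),
\end{equation}
where $\|g\|_{\rm BV}$ is the supremum of $|g|$ plus the total variation of $g$. In particular $|F|\sim V^oe^{\alpha y}$, uniformly. By (1) we may truncate $\xi$ at $\pm KL$. So for each fixed $k$, the averages of $\xi^k$ and $|\xi|^k$ over a high fibre differ from the corresponding moments of $\rho$ by $O(L^{-2})$.

\subsection{Equidistribution and the giant component}

\begin{lemma}\label{lem:equi}
We have $|S_n|\sim(\alpha V)^dV^oe^{\alpha L}L^d/d!$. Under the uniform measure on $S_n$, the pair $(\tau,\xi)$ converges in law to $\mu\otimes\rho$, and every moment of $|\xi|$ is bounded.
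\end{lemma}
\begin{proof}
By Lemma \ref{lem:sums}(2), the sum of $e^{\alpha y}$ over all high lines is $O(e^{\alpha L}L^d)$. Every regular point lies on a high line. The exceptional points are few and have $|\xi|\leq KL$. Hence
\begin{equation}\label{eq:moments}
\sum_{c\in S_n}|\xi(c)|^k=O(e^{\alpha L}L^d)\quad\text{for each fixed }k\geq0.
\end{equation}

Let $g$ be smooth and compactly supported on $\Delta\times\R$, and zero unless $z_a>1/(2r)$. Only lines in direction $a$ of height at least $L/(3r)$ contribute to $\sum_{c\in S_n}g(\tau(c),\xi(c))$. By \eqref{eq:za} and \eqref{eq:BV}, each of them contributes
\[
V^oe^{\alpha L}\prod_{b\neq a}e^{-\alpha x_{c_b}}\cdot\bigl(\rho(g(z^a,\cdot))+o(1)\bigr).
\]
By Lemma \ref{lem:sums}(2), the measures $L^{-1}\sum_ie^{-\alpha x_i}\delta_{x_i/L}$ converge on $[0,1]$ to $\alpha V$ times Lebesgue measure. The total is therefore
\[
\frac{(\alpha V)^dV^oe^{\alpha L}L^d}{d!}\bigl((\mu\otimes\rho)(g)+o(1)\bigr).
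\]
The sets $\{z_a>1/(2r)\}$ cover $\Delta$, so a partition of unity removes the restriction on $z_a$. The bound \eqref{eq:moments} removes the restriction to compact support.
\end{proof}

\begin{lemma}\label{lem:giant}
The component $\cC_n$ contains every fibre of height at least $2\sqrt L$, and it has bounded diameter. In Case B it is the set of directed edges of $\widehat\cC_n$.
\end{lemma}
\begin{proof}
Take a point in such a fibre, of direction $a$. Replace its coordinates one at a time by values in $\{1,2,3\}$, starting with the $a$th and avoiding the diagonal in Case B. The new points have slack at least $2\sqrt L-rx_3$, so they lie in $S_n$ by Proposition \ref{prop:good}(1). The set $\{1,2,3\}^r$ is connected, also after the diagonal is removed in Case B. So all these points, and in particular all regular points of $S_n$, lie within bounded distance of each other. By Proposition \ref{prop:good}(3), their component contains a fraction $1-o(1)$ of $S_n$ and has bounded diameter.

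In Case B the set of regular points is invariant under reversal of edges, hence so is $\cC_n$. It follows that $\cC_n$ contains all the edges, in both directions, at every vertex that it meets.
\end{proof}

In particular, Lemma \ref{lem:equi} also holds under $\mu_n$. This proves the preliminary assertions of Theorems \ref{thm:main} and \ref{thm:graph}.

\section{Preliminary estimates for the energy}\label{sec:poincare}

Let $E_af(c)$ be the average of $f$ over the fibre through $c$ in direction $a$. The $E_a$ are orthogonal projections and $T=r^{-1}\sum_aE_a$, so $0\leq T\leq I$. Define
\[
\en_f(c):=\sum_a\bigl(f(c)-E_af(c)\bigr)^2,\qquad\cE(f):=\mu_n\bigl(f\,(I-T)f\bigr)=\frac1r\,\mu_n(\en_f).
\]
Whenever $c$ and $c'$ lie in a common fibre,
\begin{equation}\label{eq:step}
|f(c)-f(c')|\leq\sqrt{\en_f(c)}+\sqrt{\en_f(c')} .
\end{equation}

\subsection{A local Poincar\'e inequality}
Fix a direction. Index its lines by $u\in\N^d$, write their points as $(u,i)$, and call $F_u$ the fibres. For $\bk\in\{0,1,\dots\}^d$, put
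\[
U_\bk:=\prod_{b=1}^d\{2^{k_b},\dots,2^{k_b+1}-1\},\qquad W_\bk:=\bigcup_{u\in U_\bk}F_u,\qquad y_\bk:=L-\frac{\log2}{\alpha}\sum_bk_b .
\]
By Lemma \ref{lem:sums}(1), the lines in $U_\bk$ have height $y_\bk+O(1)$. Call $\bk$ \emph{admissible} if $y_\bk\geq\eps L$. In that case $W_\bk\subset\cC_n$ and $|W_\bk|\asymp n^\alpha$.

\begin{lemma}\label{lem:local}
Let $B$ be a cube of side $\ell\geq1$ made of admissible indices, and let $W_B:=\bigcup_{\bk\in B}W_\bk$. Then for every $f:S_n\to\R$,
\[
\sum_{c\in W_B}(f(c)-f_{W_B})^2\leq C\ell^2\sum_{c\in W_B}\en_f(c).
\]
\end{lemma}
\begin{proof}
Let $\bk,\bk'$ be admissible, and equal or adjacent. Put $U:=U_\bk\cup U_{\bk'}$, which is a product set, and $W:=W_\bk\cup W_{\bk'}$. We first show that
\begin{equation}\label{eq:pair}
\sum_{c\in W}(f(c)-f_W)^2\leq C\sum_{c\in W}\en_f(c).
\end{equation}

Let $J:=\{i:x_i\leq y_\bk-M\}$ for a constant $M$. For $u\in U$, the condition $i\in J$ means $\xi(u,i)\geq t$, for some $t=M+O(1)$ that depends on $u$. We have $V^o\rho([t,\infty))\geq V(1-e^{-e^t})e^{-\alpha t}$. So Proposition \ref{prop:good}(2) and \eqref{eq:N} show that $(u,i)\in S_n$ for a fraction at least $1-e^{-e^t}-o(1)$ of the $i\in J$. Fix $M$ so that this fraction is at least $3/4$. Note that $|F_u|\leq C|J|$.

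Let $g(u)$ be the average of $f$ over $F_u$, and let $\en(u):=\sum_{c\in F_u}\en_f(c)$. Suppose $u,u'\in U$ differ in one coordinate. For at least half of the $i\in J$, both $(u,i)$ and $(u',i)$ are in $S_n$, and then they lie in a common fibre. For such $i$, \eqref{eq:step} gives
\[
|g(u)-g(u')|\leq2\sqrt{\en_f(u,i)}+2\sqrt{\en_f(u',i)} .
\]
Squaring and averaging over these $i$ yields $(g(u)-g(u'))^2\leq16(\en(u)+\en(u'))/|J|$. By \eqref{eq:ES},
\[
\sum_{u\in U}(g(u)-g_U)^2\leq\frac{16d}{|J|}\sum_{u\in U}\en(u).
\]
Therefore
\[
\sum_{c\in W}(f(c)-g_U)^2\leq2\sum_{u\in U}\en(u)+2\sum_{u\in U}|F_u|(g(u)-g_U)^2\leq C\sum_{u\in U}\en(u),
\]
which implies \eqref{eq:pair}.

Since $|W_\bk|\asymp n^\alpha$, inequality \eqref{eq:pair} bounds both $\sum_{c\in W_\bk}(f(c)-f_{W_\bk})^2$ and $n^\alpha(f_{W_\bk}-f_{W_{\bk'}})^2$ by $C\sum_{c\in W}\en_f(c)$. The lemma follows from \eqref{eq:grid}, applied to $\bk\mapsto f_{W_\bk}$.
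\end{proof}

\subsection{The whole component}
Let $\ell$ be an integer with $1\leq\ell\leq\eps'L$, where $\eps':=\alpha\eps/(2d)$. In each of the $r$ directions, tile $\{0,1,\dots\}^d$ by cubes of side $\ell$, and keep those made of admissible indices. Call $\mathcal B_\ell$ the resulting family. By the choice of $\eps'$, the sets $W_B$ with $B\in\mathcal B_\ell$ cover the regular points of $S_n$. Each point lies in at most $r$ of them, and $\mu_n(W_B)\asymp(\ell/L)^d$. Norms of functions on $\cC_n$ are taken with respect to $\mu_n$.

\begin{proposition}\label{prop:global}
For $1\leq\ell\leq\eps'L$ and every $f:\cC_n\to\R$,
\begin{equation}\label{eq:global}
\|f\|_2^2\leq C\ell^2\cE(f)+C\sum_{B\in\mathcal B_\ell}\mu_n(W_B)\,f_{W_B}^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:nash}
\|f\|_2^2\leq C\ell^2\cE(f)+C(L/\ell)^d\|f\|_1^2 .
\end{equation}
\end{proposition}
\begin{proof}
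By Lemma \ref{lem:local}, the contribution of the regular points to $\|f\|_2^2$ is at most the right-hand side of \eqref{eq:global}.

Split the exceptional points of $\cC_n$ into maximal connected sets $X$. Each $X$ has at most $K$ points and has a regular neighbour $c_X$. A regular point is a neighbour of at most $r$ of these sets, one in each of its fibres. Applying \eqref{eq:step} along paths in $X\cup\{c_X\}$ gives
\[
\sum_{c\in X}f(c)^2\leq Cf(c_X)^2+C\sum_{c\in X\cup\{c_X\}}\en_f(c).
\]
Summing over $X$ proves \eqref{eq:global}. The last sum in \eqref{eq:global} is at most $r^2\|f\|_1^2/\min_B\mu_n(W_B)$, which gives \eqref{eq:nash}.
\end{proof}

\section{Bounds for the limiting energy}\label{sec:energy}

Let $f_n:\cC_n\to\R$ and $f\in L^2(\mu)$. We say that $f_n\to f$ \emph{weakly} if $\|f_n\|_2$ is bounded and $\mu_n(f_n\,\varphi(\tau))\to\mu(f\varphi)$ for all continuous $\varphi$. By Lemma \ref{lem:equi} and the Riesz representation theorem, every bounded sequence has a weakly convergent subsequence, and $\|f\|_2\leq\liminf\|f_n\|_2$. Under weak convergence,
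\begin{equation}\label{eq:expand}
\|f_n-\varphi(\tau)\|_2^2=\|f_n\|_2^2-\|f\|_2^2+\|f-\varphi\|_2^2+o(1).
\end{equation}

The convergence is \emph{strong} if in addition $\|f_n\|_2\to\|f\|_2$. By \eqref{eq:expand}, $f_n$ is then approximated in norm by functions $\varphi(\tau)$. Hence strong convergence preserves linear combinations and inner products. It also gives
\begin{equation}\label{eq:joint}
\mu_n\bigl(f_n\,g(\tau,\xi)\bigr)\to\iint f(z)\,g(z,\xi)\,\mu(\mathrm dz)\,\rho(\mathrm d\xi)
\end{equation}
for continuous $g$ of polynomial growth. The limiting energy will be
\[
\cE_\Delta(f):=\frac{\sigma^2}{r}\,\mu(|\nabla f|^2),\qquad f\in H^1(\Delta).
\]

\subsection{The choice of test functions}
Let $\mathbb H$ be the hyperplane that contains $\Delta$. Let $v_a$ be the vector whose entries are $1/r$, except for $1/r-1$ in position $a$. These vectors are tangent to $\mathbb H$ and add up to zero, and $\sum_av_a\otimes v_a$ is the identity on the tangent space. Define the corrected position
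\[
w(c):=\frac1L\Bigl(x_{c_b}+\frac{\xi(c)}{r}\Bigr)_{b\in[r]}\in\mathbb H .
\]
Then $|w-\tau|\leq|\xi|/L$, and for every direction $a$,
\begin{equation}\label{eq:w}
w=z^a+\frac{\xi}{L}\,v_a .
\end{equation}

\begin{lemma}[Upper bound]\label{lem:upper}
Let $\varphi$ be smooth and compactly supported on $\mathbb H$. Then $\varphi(w)\to\varphi$ strongly and $\limsup L^2\cE(\varphi(w))\leq\cE_\Delta(\varphi)$.
\end{lemma}
\begin{proof}
The convergence follows from Lemma \ref{lem:equi}. The function $\varphi(z^a+\bar\xi v_a/L)$ is constant on the fibres in direction $a$, so its distance to $\varphi(w)$ is at least $\|\varphi(w)-E_a\varphi(w)\|_2$. By \eqref{eq:w} and Taylor's formula,
\[
L\bigl(\varphi(w)-\varphi(z^a+\bar\xi v_a/L)\bigr)=(\xi-\bar\xi)\langle\nabla\varphi(\tau),v_a\rangle+O\bigl((1+\xi^2)/L\bigr).
\]
Square, sum over $a$ and apply Lemma \ref{lem:equi}.
\end{proof}

\subsection{Compactness and the lower bound}

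\begin{lemma}[Compactness]\label{lem:compact}
If $f_n\to f$ weakly and $L^2\cE(f_n)$ is bounded, then $f_n\to f$ strongly.
\end{lemma}
\begin{proof}
Fix $\delta\in(0,\eps')$ and use \eqref{eq:global} with $\ell=\lfloor\delta L\rfloor$. The number of cubes is bounded, so along a subsequence we may assume that the same cells of the tilings are kept for all $n$. By Lemma \ref{lem:sums}(1) and Lemma \ref{lem:equi}, each $W_B$ differs by a set of measure $o(1)$ from $\tau^{-1}(\Delta_B)$, for a fixed polytope $\Delta_B\subset\Delta$ of positive measure. Hence
\[
\mu_n(W_B)\,(f_n)_{W_B}^2\to\frac{\mu(f\one_{\Delta_B})^2}{\mu(\Delta_B)}\leq\mu(f^2\one_{\Delta_B}).
\]
It follows that $\limsup\|f_n\|_2^2\leq C\delta^2\sup_nL^2\cE(f_n)+C\|f\|_2^2$. Letting $\delta\to0$, we get $\limsup\|f_n\|_2^2\leq C\|f\|_2^2$, with $C$ independent of the sequence.

By Lemma \ref{lem:upper}, this applies to $f_n-\varphi(w)$ for smooth $\varphi$. Together with \eqref{eq:expand}, it gives
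\[
\limsup\|f_n\|_2^2-\|f\|_2^2\leq C\|f-\varphi\|_2^2 .
\]
Now let $\varphi\to f$ in $L^2(\mu)$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
If $f_n\to f$ strongly and $\liminf L^2\cE(f_n)<\infty$, then $f\in H^1(\Delta)$ and $\cE_\Delta(f)\leq\liminf L^2\cE(f_n)$.
\end{lemma}
\begin{proof}
Let $h$ be a smooth tangent vector field on $\mathbb H$ with compact support in the interior of $\Delta$. Define
\[
\omega_a:=(\xi-E_a\xi)\,\langle h(z^a),v_a\rangle .
\]
Since $E_a\omega_a=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
\Bigl|\mu_n\Bigl(f_n\sum_a\omega_a\Bigr)\Bigr|=\Bigl|\sum_a\mu_n\bigl((f_n-E_af_n)\,\omega_a\bigr)\Bigr|\leq\bigl(r\cE(f_n)\bigr)^{1/2}\Bigl(\sum_a\mu_n(\omega_a^2)\Bigr)^{1/2}.
\end{equation}

If $h(z^a)\neq0$, the fibre in direction $a$ is high, so $E_a\xi=\bar\xi+O(L^{-2})$. Therefore
\[
\omega_a=(\xi-\bar\xi)\langle h(z^a),v_a\rangle+O(L^{-2})
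\]
everywhere. By Lemma \ref{lem:equi}, $\sum_a\mu_n(\omega_a^2)\to\sigma^2\mu(|h|^2)$.

Next expand $h(z^a)=h(w-\xi v_a/L)$ around $w$. The terms of order zero cancel because $\sum_av_a=0$, and those of order one add up to a divergence:
\[
L\sum_a\omega_a=-\xi(\xi-\bar\xi)\dv h(\tau)+O\bigl((1+|\xi|^3)/L\bigr).
\]
By \eqref{eq:joint}, $L\mu_n(f_n\sum_a\omega_a)\to-\sigma^2\mu(f\dv h)$. So \eqref{eq:dual} yields
\[
\frac{\sigma^2}{r}\,\mu(f\dv h)^2\leq\mu(|h|^2)\,\liminf L^2\cE(f_n).
\]
As $h$ is arbitrary, this is the claim.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:graph}}\label{sec:proofmain}

\subsection{Eigenvalues}
Let $\phi_0,\phi_1,\dots$ be orthonormal eigenfunctions of $I-T$, with eigenvalues $\gamma_0\leq\gamma_1\leq\dots$. Since $L\sim\log n$, the next result contains Theorem \ref{thm:main}(1).

\begin{proposition}\label{prop:eigen}
In both cases, $L^2\gamma_k\to\sigma^2\Lambda_k/r$ for each $k$. Every subsequence has a further subsequence along which each $\phi_k$ converges strongly, and the limits form an orthonormal basis of Neumann eigenfunctions with eigenvalues $\Lambda_k$.
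\end{proposition}
\begin{proof}
Smooth functions are dense in $H^1(\Delta)$. So for $\delta>0$ there is a $(k+1)$-dimensional space of smooth functions on which $\cE_\Delta(\varphi)\leq(\sigma^2\Lambda_k/r+\delta)\|\varphi\|_2^2$. The bound of Lemma \ref{lem:upper} is uniform on its unit sphere, as it concerns quadratic forms on a finite-dimensional space. By the min-max principle, $\limsup L^2\gamma_k\leq\sigma^2\Lambda_k/r$.

By Lemma \ref{lem:compact} and a diagonal argument, every subsequence has a further one along which each $\phi_k$ converges strongly to some $\varphi_k$. The $\varphi_k$ are orthonormal. By Lemma \ref{lem:lower}, every unit vector in the span of $\varphi_0,\dots,\varphi_k$ has energy at most $\liminf L^2\gamma_k$. The min-max principle now gives $\sigma^2\Lambda_k/r\leq\liminf L^2\gamma_k$.

Finally, $\varphi_k$ is orthogonal to $\varphi_0,\dots,\varphi_{k-1}$ and has energy at most $\sigma^2\Lambda_k/r$. By induction it is an eigenfunction for $\Lambda_k$.
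\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}(1)]
We are in Case B, and both marginals of $\mu_n$ equal $\widehat\mu_n$. Suppose $\widehat Tf=\lambda f$ and $\|f\|_2=1$. The functions $(i,j)\mapsto f(i)\pm f(j)$ have squared norm $2(1\pm\lambda)$, and $T$ multiplies them by $(1\pm\lambda)/2$. As $f$ varies, they span a space containing the range of $T$. So the eigenvalues of $T$ above $1/2$ are exactly the numbers $(1+|\lambda|)/2$ with $\lambda\neq0$, and the eigenfunctions are $f(i)+\sgn(\lambda)f(j)$. In particular, $1-|\lambda_k|=2\gamma_k$.

Here $\Delta$ is a segment of length $\sqrt2$. The eigenvalues $\Lambda_k=\pi^2k^2/2$ are simple, with eigenfunctions $\sqrt2\cos(\pi kz_1)$ for $k\geq1$. Proposition \ref{prop:eigen} thus gives $|\lambda_k|$. Reversal of edges multiplies $\phi_k$ by $\sgn(\lambda_k)$, and multiplies its limit by $(-1)^k$. Hence $\sgn(\lambda_k)=(-1)^k$ for large $n$.

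The function $f_k(i)-\sgn(\lambda_k)f_k(j)$ has squared norm $2(1-|\lambda_k|)\to0$. So, up to sign, $f_k(c_1)$ converges strongly to $\sqrt2\cos(\pi kz_1)$. Finally, $|\zeta(c_1)-\tau_1(c)|\leq C(1+|\xi(c)|)/L$, so $\tau_1$ may be replaced by $\zeta$.
\end{proof}

\subsection{Heat kernels}
We treat both walks at once. Let $\mathsf T$ be $T$ or $\widehat T$, and let $\lambda_k$ be its eigenvalues in decreasing order of modulus. In the second case, read $\widehat\mu_n$, $\zeta$, $\widehat q$, $f_k$ and $[0,1]$ for $\mu_n$, $\tau$, $q$, $\phi_k$ and $\Delta$. Put $p_t(c,c'):=\mathsf T^t(c,c')/\mu_n(c')$.

\begin{lemma}\label{lem:ultra}
For every $s>0$ there is $C_s$ such that, for large $n$, we have $\|p_t(c,\cdot)\|_2^2\leq C_s$ for all states $c$ and all $t\geq sL^2$.
\end{lemma}
\begin{proof}
For $T$ we have $\cE(f)\leq\|f\|_2^2-\|Tf\|_2^2$, because $0\leq T\leq I$. For $\widehat T$, the function $c\mapsto f(c_1)$ has energy $\frac12(\|f\|_2^2-\|\widehat Tf\|_2^2)$. In both cases, \eqref{eq:nash} shows that the nonincreasing sequence $\Psi_t:=\|p_t(c,\cdot)\|_2^2$ satisfies
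\[
\Psi_t\leq C_1\ell^2(\Psi_t-\Psi_{t+1})+C_1(L/\ell)^d\qquad(1\leq\ell\leq\eps'L).
\]
As long as $\Psi_t\geq2C_1(L/\ell)^d$, we therefore have $\Psi_{t+1}\leq(1-1/(2C_1\ell^2))\Psi_t$.

Start with $\ell=1$. Since $\Psi_0\leq Rn$, the level $2C_1L^d$ is reached in $O(L)$ steps. Passing from the level for $\ell/2$ to the level for $\ell$ takes $O(\ell^2)$ further steps. So $\Psi_t\leq2C_1(L/\ell)^d$ for $t\geq C(L+\ell^2)$, whenever $\ell\leq\eps'L$ is a power of two. Choose $\ell$ comparable to a small multiple of $L$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}(2) and \ref{thm:graph}(2)]
Write $t=t_n$ and $t'=\lfloor t/2\rfloor$. We have $p_t=\sum_k\lambda_k^t\,\phi_k\otimes\phi_k$. The terms with $k>J$ have total squared norm
\[
\sum_{k>J}\lambda_k^{2t}\leq|\lambda_J|^{t}\sum_k\lambda_k^{2t'}=|\lambda_J|^{t}\sum_c\mu_n(c)\|p_{t'}(c,\cdot)\|_2^2\leq C_{s/3}\,|\lambda_J|^t .
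\]
By the eigenvalue asymptotics, the limit of the right-hand side is as small as we wish for large $J$.

Pass to a subsequence along which the eigenfunctions converge strongly. The terms with $k\leq J$ then converge to the first $J+1$ terms of the eigenfunction expansion of $q_s$. More precisely, replace each limiting eigenfunction by a continuous approximation, and let $q'$ be the resulting finite sum. Both $\limsup\|p_t-q'(\tau,\tau)\|_2$ and $\|q'-q_s\|_2$ can be made arbitrarily small. Since $q'-q_s$ is continuous, Lemma \ref{lem:equi} completes the proof.

For $\widehat T$ and odd $t$, the $k$th term acquires a factor $(-1)^k$. This replaces $\zeta(j)$ by $1-\zeta(j)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}(3) and \ref{thm:graph}(3)]
The worst-case distance to equilibrium is nonincreasing in $t$, and $D$ is continuous. So we may use even times only.

For the upper bound, let $0<s'<s$ and $t'\sim s'L^2$. By Lemma \ref{lem:ultra}, the probability densities $g=p_{t'}(c,\cdot)$ are bounded in $L^2$, uniformly in $c$. By part (2) and Cauchy--Schwarz, $p_t(c,\cdot)=\mathsf T^{t-t'}g$ is within $o(1)$ in $L^2$ of
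\[
\sum_{c'}q_{s-s'}(\tau(\cdot),\tau(c'))\,g(c')\,\mu_n(c').
\]
This is a mixture of the functions $q_{s-s'}(\tau(\cdot),z)$. By continuity of the kernel, $\mu_n(|q_{s-s'}(\tau,z)-1|)$ converges to $\mu(|q_{s-s'}(\cdot,z)-1|)$ uniformly in $z$. The upper limit of the distance is thus at most $D(s-s')$. Let $s'\to0$.

For the lower bound, let $\psi$ be a continuous probability density on $\Delta$, and start the walk from the density proportional to $\psi(\tau)$. By part (2), its distance to equilibrium at time $t$ converges to
\[
\frac12\int\Bigl|\int q_s(z,z')\psi(z)\,\mu(\mathrm dz)-1\Bigr|\,\mu(\mathrm dz').
\]
By convexity, this bounds the lower limit of the worst-case distance from below. Let $\psi$ concentrate at a point where the maximum in $D(s)$ is attained.

On the interval, $\widehat q_s(z,z')=\frac12(\vartheta(z'-z)+\vartheta(z'+z))$, where $\vartheta=\widehat q_s(0,\cdot)$ is even and $2$-periodic. By the triangle inequality, the maximum is attained at $z=0$. This gives the formula in Theorem \ref{thm:graph}(3).
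\end{proof}

\section{Proof of Theorem \ref{thm:mod}}\label{sec:proofmod}

We are in Case B. Put $N:=\alpha VV^oe^{\alpha L}$, so that $\vol(G_n)=|S_n|\sim NL$. The fibres at vertex $i$ have height $y_i:=L-x_i$, and a directed edge $(i,j)$ has slack $\xi=y_j-x_i$. By Lemma \ref{lem:sums}(2), the errors in \eqref{eq:BV} are negligible even in total:
\begin{equation}\label{eq:errors}
\sum_{i:\,y_i\geq\sqrt L}e^{\beta y_i}\leq CNLe^{-(\alpha-\beta)\sqrt L}=o(N).
\end{equation}
The same lemma then gives, for intervals $I\subset[0,L-\sqrt L]$,
\begin{equation}\label{eq:volume}
\vol\{i:x_i\in I\}=N(|I|+O(1)).
\end{equation}

\subsection{A good partition}
Let $x_*:=(L-\xi_*)/2$ and $\ell:=\sqrt{\eta L/2}$. Every edge satisfies
\[
(x_i-x_*)+(x_j-x_*)=\xi_*-\xi .
\]
So the function $i\mapsto|x_i-x_*|$ changes by at most $|\xi-\xi_*|$ along an edge. Cut its range into intervals of length $\ell$, with a uniformly random shift, and let $\cA$ be the resulting partition of the vertices. An edge is cut with probability at most $|\xi-\xi_*|/\ell$. By Lemma \ref{lem:equi}, some shift gives $|\partial\cA|\leq(\eta+o(1))|S_n|/\ell$.

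For a part $A$, let $A^+:=\{i\in A:x_i\leq x_*\}$. By \eqref{eq:volume}, $\vol(A^+)\leq N(\ell+C)$ and $\sum_A\vol(A^+)\leq N(L/2+C)$. An edge with $x_i,x_j>x_*$ has either $x_i\leq x_*+\sqrt L$ or $|\xi-\xi_*|>\sqrt L$. There are $O(N\sqrt L)$ such edges, by \eqref{eq:volume} and \eqref{eq:moments}. Any other edge that is not cut has an endpoint in some $A^+$. Hence $\vol(A)\leq2\vol(A^+)+Z_A$, where $Z_A\geq0$ and $\sum_AZ_A=O(N\sqrt L)$. It follows that
\[
\Bigl(\sum_A\vol(A)^2\Bigr)^{1/2}\leq(1+o(1))N\sqrt{2\ell L},
\]
and therefore
\begin{equation}\label{eq:modupper}
1-\Mod(G_n)\leq(1+o(1))\Bigl(\frac\eta\ell+\frac{2\ell}{L}\Bigr)=(1+o(1))\sqrt{8\eta/L}.
\end{equation}

\subsection{No partition is better}
Let $\cA$ be optimal, and put
\[
X:=\frac{|\partial\cA|}{|S_n|},\qquad Y:=\sum_A\frac{\vol(A)^2}{|S_n|^2}.
\]
By \eqref{eq:modupper}, both are $O(L^{-1/2})$. In particular, $|\partial\cA|=O(N\sqrt L)$. Fix $\delta\in(0,1/10)$ and define
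\[
I=[t_0,t_1]:=[2\delta L,(\tfrac12-2\delta)L],\qquad\cH:=\{i:\delta L\leq x_i\leq(\tfrac12-\delta)L\}.
\]
The function
\[
\chi(t):=\frac1\eta\int_t^\infty\sgn(\xi-\xi_*)\,\rho(\mathrm d\xi)=\frac1\eta\min\{\rho((-\infty,t)),\rho((t,\infty))\}
\]
is a continuous unimodal probability density with exponential tails. We measure the presence of a part $A$ near level $t$ by
\[
g_A(t):=\frac{V^o}{N}\sum_{i\in A\cap\cH}e^{\alpha y_i}\chi(t-x_i).
\]
By Lemma \ref{lem:sums}(2) and \eqref{eq:BV}, uniformly in $t\in I$ and in $A$,
\begin{equation}\label{eq:gA}
\sum_{A'\in\cA}g_{A'}(t)=1+o(1),\qquad\int_\R g_A=(1+o(1))\frac{\vol(A\cap\cH)}{N}.
\end{equation}

\smallskip\noindent\emph{Step 1: each part that is locally large costs edges.} We claim that
\begin{equation}\label{eq:flow}
\sum_A\max_Ig_A\leq\frac{|\partial\cA|}{2\eta N}+C .
\end{equation}
Let $t_A\in I$ maximize $g_A$ on $I$, and let $h_A:=\one_{(t_0,t_A]}-\one_{(t_A,t_1]}$. Consider
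\[
\Phi:=\sum_A\ \sum_{(i,j)\in S_n,\ i\in\cH}\bigl(\one_A(j)-\one_A(i)\bigr)\sgn(\xi-\xi_*)\,h_A(y_j).
\]
Only cut edges with $i\in\cH$ and $y_j\in I$ contribute, each at most $2$. For these edges $j\notin\cH$, so they form at most half of $\partial\cA$. Hence $\Phi\leq|\partial\cA|$.

The terms with $\one_A(j)$ add up to $o(N)$. Indeed, for $y_j\in I$ the sum of $\sgn(\xi-\xi_*)$ over all neighbours $i$ of $j$ is $O(e^{\beta y_j})$, by \eqref{eq:BV} and because $\xi_*$ is the median. These errors are controlled by \eqref{eq:errors}. The neighbours $i\notin\cH$ give edges with $|\xi|\geq\delta L$, and by \eqref{eq:moments} there are $o(N)$ of those.

For the terms with $\one_A(i)$, write $y_j=x_i+\xi$ and apply \eqref{eq:BV} to the fibre of $i$. By the definition of $\chi$, and by \eqref{eq:errors}, we obtain
\[
\Phi=\eta N\sum_A\bigl(2g_A(t_A)-g_A(t_0)-g_A(t_1)\bigr)+o(N).
\]
Together with \eqref{eq:gA}, this proves \eqref{eq:flow}.

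\smallskip\noindent\emph{Step 2: at most levels, one part dominates.} We claim that
\begin{equation}\label{eq:pure}
\int_I\sum_Ag_A^2\geq(1-o(1))|I| .
\end{equation}
Let $f^A(i,j):=\one_A(i)$. This function is constant on the fibres with $i$ fixed. On a fibre with $j$ fixed, we may bound its variance by comparing with the constant $\one_A(j)$. This gives $\sum_A\sum_c\en_{f^A}(c)\leq2|\partial\cA|$.

Now take $\ell:=\lfloor L^{1/8}\rfloor$, and divide the vertices into the blocks $\{2^{k\ell}\leq i<2^{(k+1)\ell}\}$. For each block that meets $\cH$, the edges leaving its vertices form a set $W_B$ as in Lemma \ref{lem:local}. Call the part with the largest volume in the block its \emph{leader}. If the parts occupy fractions $\pi_A$ of the volume of the block, then
\[
\sum_A\sum_{c\in W_B}\bigl(f^A(c)-f^A_{W_B}\bigr)^2=|W_B|\Bigl(1-\sum_A\pi_A^2\Bigr)\geq|W_B|\bigl(1-\max_A\pi_A\bigr).
\]
By Lemma \ref{lem:local}, the vertices of $\cH$ outside the leader of their block have total volume at most $C\ell^2|\partial\cA|=o(NL)$.

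Put $\ell':=\alpha^{-1}\ell\log2$. In the $k$th block, $x_i$ is within $O(1)$ of the interval $[k\ell',(k+1)\ell')$. For $t$ in this interval, let $A(t)$ be the leader of that block. Since $\chi$ has exponential tails, the vertices of one block put mass $O(1)$ of $\sum_Ag_A$ outside its interval. Therefore
\[
\int_I\sum_{A\neq A(t)}g_A(t)\dd t\leq o(L)+O(L/\ell)=o(L).
\]
By \eqref{eq:gA}, $\int_Ig_{A(t)}(t)\dd t\geq(1-o(1))|I|$. The Cauchy--Schwarz inequality gives \eqref{eq:pure}.

\smallskip\noindent\emph{Step 3: conclusion.} We have $\int_Ig_A^2\leq\max_Ig_A\int_\R g_A$ and $\max_Ig_A\leq1+o(1)$. So Cauchy--Schwarz and \eqref{eq:gA}--\eqref{eq:pure} yield
\begin{equation}\label{eq:product}
(1-o(1))|I|^2\leq\Bigl(\frac{|\partial\cA|}{2\eta N}+C\Bigr)\sum_A\frac{\vol(A\cap\cH)^2}{N^2}.
\end{equation}
Edges with both ends in $\cH$ have $\xi\geq2\delta L$, so there are $o(N)$ of them. Every other uncut edge starting in $A\cap\cH$ ends in $A\setminus\cH$. Hence $2\vol(A\cap\cH)\leq\vol(A)+Z_A$, where now $Z_A\geq0$ and $\sum_AZ_A\leq|\partial\cA|+o(N)$. This gives
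\[
4\sum_A\frac{\vol(A\cap\cH)^2}{|S_n|^2}\leq\bigl(\sqrt Y+O(L^{-1/2})\bigr)^2=Y+O(L^{-3/4}).
\]
Since $|I|=(1-8\delta)L/2$ and $|S_n|\sim NL$, inequality \eqref{eq:product} becomes
\[
(1-8\delta)^2\leq\frac{XYL}{2\eta}+o(1).
\]
Thus $1-\Mod(G_n)=X+Y\geq2\sqrt{XY}\geq(1-8\delta-o(1))\sqrt{8\eta/L}$. Letting $\delta\to0$ and recalling \eqref{eq:modupper} completes the proof. \qed

\section{Final remarks}\label{sec:final}

The simplex has side of order $\log n$, so we expect convergence in our theorems to be slow. It would be useful to have finite-$n$ versions, in the spirit of \cite{POR}, to decide when the effect is visible in data.

Two assumptions invite further work. We used bounded cast sizes in Lemma \ref{lem:cover} and in Proposition \ref{prop:good}(3), and we do not know which moment condition on $\nu$ would suffice. We also used that \eqref{eq:H} has no slowly varying factor. With a power of $x$ in front of $e^{\alpha x}$, the casts would no longer be uniform on the simplex, and we expect a limiting diffusion with a drift.

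\appendix

\section{Some estimates on the frequencies}

\begin{lemma}\label{lem:PD}
If $P$ has law $\mathrm{PD}(\alpha,\theta)$, then almost surely \eqref{eq:H} holds for some $V>0$ and every $\beta>\alpha/2$.
\end{lemma}
\begin{proof}
The law $\mathrm{PD}(\alpha,\theta)$ is absolutely continuous with respect to $\mathrm{PD}(\alpha,0)$ \cite[Proposition 14]{PY}. Under the latter, $P_i=\Gamma_i^{-1/\alpha}/\Sigma$, where the $\Gamma_i$ are the points of a unit Poisson process and $\Sigma=\sum_j\Gamma_j^{-1/\alpha}$ \cite[Proposition 10]{PY}. The count in \eqref{eq:H} is the number of these points in $[0,\Sigma^{-\alpha}e^{\alpha x}]$. Apply the law of the iterated logarithm, with $V=\Sigma^{-\alpha}$.
\end{proof}

\begin{lemma}\label{lem:weights}
In both cases the $x_i$ are positive and nondecreasing, $x_i=\log(1/P_i)+O(P_i)$, and \eqref{eq:pc} and \eqref{eq:N} hold.
\end{lemma}
\begin{proof}
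In Case A we have $np_c=e^{\xi(c)}$. In Case B, the definition gives $P_i/C\leq e^{-x_i}\leq P_i$ and $e^{-x_i}=P_i(1+O(P_i))$. Two distinct actors $i,j$ both appear in a cast of size $k\geq2$ with probability $f(P_j)$, where
\[
f(p):=1-(1-p)^k-(1-P_i)^k+(1-P_i-p)^k .
\]
This probability lies between $P_iP_j$ and $k^2P_iP_j$. Moreover, $f(0)=0$, $f'(0)=k(1-(1-P_i)^{k-1})$, and $|f''|\leq k^3P_i$ on $[0,1-P_i]$. Averaging over $k$ gives $p_{(i,j)}=\kappa e^{-x_i}P_j+O(P_iP_j^2)$. By symmetry in $i$ and $j$, this proves \eqref{eq:pc}.

For large $x$, $\cN(x)$ lies between the counts in \eqref{eq:H} at $x-Ce^{-x}$ and at $x$. This gives \eqref{eq:N} for $x\geq0$. For $x<0$ it holds because $\cN(x)=0$ and $\beta<\alpha$.
\end{proof}

\begin{lemma}\label{lem:sums}
Write $|x_c|:=\sum_ax_{c_a}$ for $c\in\N^r$. The following estimates hold.
\begin{enumerate}
\item $x_i=\alpha^{-1}\log i+O(1)$.
\item $\sum_{i:\,t<x_i\leq t'}e^{-\alpha x_i}=\alpha V(t'-t)+O(e^{-(\alpha-\beta)t})$ for $0\leq t\leq t'$.
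\item $\sum_{i:\,x_i>t}e^{-x_i}\leq Ce^{-(1-\alpha)t}$ for all $t\in\R$.
\item $\sum_{c:\,|x_c|>t}e^{-|x_c|}\leq C(1+t)^de^{-(1-\alpha)t}$ for $t\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (1) follows from $\cN(x)\sim Ve^{\alpha x}$. Items (2) and (3) follow from \eqref{eq:N} by integration by parts. For (4), sum over the last coordinate first and use (2). This shows that at most $C(1+t)^de^{\alpha t}$ points have $|x_c|\leq t$. Now add the contributions of the shells $t+k<|x_c|\leq t+k+1$.
\end{proof}

\begin{lemma}\label{lem:rho}
The measure $\rho$ is a probability measure with exponential tails and variance $\sum_{j\geq0}(j-\alpha)^{-2}$.
\end{lemma}
\begin{proof}
For $0<\gamma<1$, integration by parts gives $\int_0^\infty(1-e^{-v})v^{-\gamma-1}\dd v=-\Gamma(-\gamma)$. Substituting $v=e^\xi$, we find
\[
\int e^{t\xi}\rho(\mathrm d\xi)=\frac{\Gamma(t-\alpha)}{\Gamma(-\alpha)}\qquad(\alpha-1<t<\alpha).
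\]
The variance is the second derivative of the logarithm of this function at $t=0$. The series for the trigamma function gives its value.
\end{proof}

\end{document}
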